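# Minimax Regret of Empirical Bayes Tests for Uniform Distributions with Polynomial Marginal Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liang (2002) constructed an empirical Bayes test of $\theta\le\theta_0$ for $U(0,\theta)$ observations under linear loss. Its regret is $O(n^{-1})$ at each prior whose marginal density is a polynomial of degree at most $r$ on $(0,\theta_0+m)$ and has nonzero slope at a Bayes threshold in $(0,\theta_0)$. We determine the minimax regret over this class for all $n$ and $r$, up to constants depending only on $\theta_0$ and $m$. For fixed $r$ and a nonempty class, the order is $n^{-(k+1)/(2k)}$. The integer $k$ is determined by the position of $\theta_0/(\theta_0+m)$ among the smallest zeros of $r$ Jacobi polynomials, and every value $1,\dots,r$ occurs. Thus, without a common lower bound on the slope, the rate $n^{-1}$ is uniformly attainable only when $k=1$. When $r$ is of order $\log n$ or larger, the class is as difficult as the class of all priors with finite mean.

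*Keywords:* Empirical Bayes, Gaussian quadrature, Jacobi polynomial, margin condition, minimax regret.

## 1. Introduction

An empirical Bayes test, in the sense of Robbins (1956), uses $n$ past observations to imitate the Bayes test of an unknown prior. Its regret may be bounded at one prior or uniformly over a class. Only a uniform bound gives a number of past observations that suffices for every prior in the class.

For uniform distributions, such tests were studied by Gupta and Hsiao (1983), Van Houwelingen (1987), Liang (1990) and Karunamuni (1999). Rates of order $n^{-2/3}$ were obtained for related problems by Liang (2006) and by Soloff, Xiang and Fithian (2024). Liang (2002) reached $n^{-1}$ by assuming a polynomial marginal density, for which a kernel estimator with fixed bandwidth is unbiased. He also gave a minimax lower bound of order $n^{-1}$. The constant in his upper bound depends on the prior, in particular on the slope of the marginal density at the Bayes threshold. The two bounds therefore leave open the minimax regret over all the priors to which his upper bound applies.

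We show that the lower bound can in general be raised by a power of $n$, and we find the exact order. It depends on $\tau=\theta_0/(\theta_0+m)$, where $(0,\theta_0+m)$ is the interval on which the marginal density is a polynomial. For degree at most four, the class is empty if $\tau\le(4-\sqrt6)/10$, and otherwise the answer is as follows.

| Range of $\tau$ | Order of the minimax regret |
|---|---|
| $(4-\sqrt6)/10<\tau<(6-\sqrt6)/10$ | $n^{-1}$ |
| $(6-\sqrt6)/10\le\tau<3/5$ | $n^{-3/4}$ |
| $3/5\le\tau<4/5$ | $n^{-2/3}$ |
| $4/5\le\tau<1$ | $n^{-5/8}$ |

It is known from Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007) that flatness near a decision boundary governs excess risk. We use their arguments to pass from a bound on flatness to a bound on regret. In that work the degree of flatness is an assumption. Here it has to be derived, because positivity of the prior restricts it. This leads to an extremal problem of Chebyshev's type, whose solution by quadrature is classical (Szegő, 1975, Section 7.72). What is new, to our knowledge, is the reduction of the regret to this problem and the matching bounds. These are uniform in the degree and hold at and near the transition points.

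Section 2 describes the problem and defines the transition points. Section 3 gives upper bounds for two tests. Section 4 gives the matching lower bound, and also treats a common bound on the slope and thresholds bounded away from zero. The longer proofs are in the Appendix.

## 2. The Decision Problem and the Class of Priors

### 2.1. The Bayes test

Let $\Theta>0$ have a prior $G$ with finite mean, and let $X$ be $U(0,\theta)$ given $\Theta=\theta$. We test $\theta\le\theta_0$ against $\theta>\theta_0$. A wrong decision costs $|\theta-\theta_0|$ and a correct one costs nothing. Fix $m>0$. A change of scale multiplies all risks by the same factor, so we take $\theta_0+m=1$ and $\theta_0=\tau$.

The marginal density of $X$ is the nonincreasing function $f_G(x)=\int_{(x,\infty)}\theta^{-1}dG(\theta)$, with distribution function $F_G$. Put
$$H_G(x)=(\tau-x)f_G(x)+F_G(x)-1=\int_{(x,\infty)}\frac{\tau-\theta}{\theta}\,dG(\theta).\tag{2.1}$$
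A test that rejects with probability $\delta(x)$ has Bayes risk $\int\delta H_G\,dx$ plus a constant. The function $H_G$ is nonincreasing on $(0,\tau)$ and nonpositive afterwards. Hence $\delta_G(x)=1\{x\ge a_G\}$ is a Bayes test, where $a_G=\sup\{0<x<\tau:H_G(x)>0\}$ and $\sup\emptyset=0$.

Let $\mathcal G_r$ be the class of priors satisfying the following conditions.

- **[G1]** $G$ has finite mean.
- **[G2]** $0<a_G<\tau$.
- **[G3]** On $(0,1)$, $f_G$ is a polynomial of degree at most $r$.
- **[G4]** $f_G'(a_G)<0$.

Liang (2002) states [G4] as $f_G'\le-B_0<0$ in a neighborhood of $a_G$. For an individual prior the two forms are equivalent. For $B>0$, let $\mathcal G_r(B)$ be the subclass on which $f_G'(a_G)\le-B$. Under [G3], values at $x=0$ are defined by continuity.

### 2.2. The transition points

For $1\le j\le r$, write $r-j=2d+\epsilon$ with $\epsilon\in\{0,1\}$. Let $\Pi_j(t)=P_{d+1}^{(\epsilon,j-1)}(2t-1)$ be the Jacobi polynomial of degree $d+1$ for the weight $t^{j-1}(1-t)^\epsilon$ on $[0,1]$. Let $\xi_j$ be its smallest zero, and let $\mu_j$ be the probability measure on $[0,1]$ with density
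$$q_j(t)\ \propto\ t^{j-1}(1-t)^\epsilon\left[\frac{\Pi_j(t)}{t-\xi_j}\right]^2.\tag{2.2}$$
This density is a polynomial of degree $r-1$. Let $\xi_{r+1}=1$, and let $\mu_{r+1}$ be the unit mass at $1$. We write $\xi_{r,j}$, $\mu_{r,j}$ and $q_{r,j}$ when $r$ must be shown. The supremum norm on $[0,1]$ is denoted by $\|\cdot\|$.

**Lemma 2.1.** *Let $1\le j\le r$.*

*(a) The mean of $\mu_j$ is $\xi_j$. No probability density on $[0,1]$ that is a polynomial of degree less than $r$ divisible by $t^{j-1}$ has a smaller mean.*

*(b) We have $\xi_j\le j/(r+1)$, $\ \xi_{j+1}-\xi_j\ge1/(24r^4)$, and $(r+1)^{-2}\le\xi_1\le\pi^2(r+1)^{-2}$.*

*(c) For $0\le x<1$, $\ \mu_j[0,x]\le24^rx^j$ and $\mu_j(x,1]\ge\xi_j(1-x)^2/(2r^4)$. These inequalities also hold for $j=r+1$.*

*(d) Let $p$ be a polynomial of degree less than $r$, nonnegative on $[0,1]$, and let $T$ be the sum of its terms of degree less than $j$. Then*
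$$\int_0^1(\xi_{j+1}-t)p(t)\,dt\le2\xi_{j+1}^{-j}\|T\|.$$

The proof is in the Appendix.

If $G\in\mathcal G_r$, then $0<H_G(0)\le\int_0^1(\tau-t)[-f_G'(t)]\,dt$. By (a), the class is therefore empty when $\tau\le\xi_1$. From now on we assume
$$\xi_1+\eta\le\tau\le1-\eta\tag{2.3}$$
for some $\eta>0$. The construction in Section 4 shows that the class is then nonempty. By (a), $\xi_{r,1}$ is nonincreasing in $r$. So, for a given $\tau$, one $\eta$ serves for every $r$ with a nonempty class.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\eta$ and may change from line to line. The symbol $\asymp$ denotes two-sided bounds with such constants.

Define $k\in\{1,\dots,r\}$ and $\alpha\in(0,1]$ by
$$\xi_k\le\tau<\xi_{k+1},\qquad \tau=\alpha\xi_k+(1-\alpha)\xi_{k+1}.$$
Define a function $\omega$ and a length $\ell\in(0,1]$ by
$$\omega(x)=\alpha x^k+(1-\alpha)x^{k+1},\qquad\omega(\ell)=n^{-1/2}.\tag{2.4}$$
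Then $\omega(Ax)\ge A^k\omega(x)$ for $A\ge1$, and
$$n^{-1/(2k)}\le\ell\le\min\{(\alpha^2n)^{-1/(2k)},\,n^{-1/(2k+2)}\}.\tag{2.5}$$
Since $\eta<\xi_{k+1}\le(k+1)/(r+1)$, we also have
$$k\le r<2k/\eta.\tag{2.6}$$
Consequently the $k$-th root of any factor $C^r$ is bounded. This is what makes our results uniform in $r$.

## 3. Empirical Bayes Testing

### 3.1. Regret and minimax regret

An empirical Bayes test $\delta_n(x)$ depends also on independent past observations $X_1,\dots,X_n$ with density $f_G$. Its regret is
$$\mathrm{Reg}(G,\delta_n)=\int_0^\infty|E\delta_n(x)-\delta_G(x)|\,|H_G(x)|\,dx.\tag{3.1}$$
The minimax regret of a class $\mathcal C$ is $\mathcal R_n(\mathcal C)=\inf_{\delta_n}\sup_{G\in\mathcal C}\mathrm{Reg}(G,\delta_n)$.

### 3.2. Two empirical Bayes tests

The first test is Liang's, with a particular kernel. Let $L_i(u)=P_i(2u-1)$ be the shifted Legendre polynomials, and put
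$$K(u)=\sum_{i=0}^r(2i+1)L_i(0)L_i(u)\,1\{0\le u\le1\}.$$
Then $|K|\le(r+1)^2$, $\int K^2=(r+1)^2$, and $\int Kp=p(0)$ for polynomials $p$ of degree at most $r$. Let $b=(1-\tau)/2$, let $F_n$ be the empirical distribution function, and set
$$H_n(x)=\frac{\tau-x}{nb}\sum_{i=1}^nK\Big(\frac{X_i-x}{b}\Big)+F_n(x)-1.$$
The test $\delta_n^*$ rejects when $x\ge\tau$ or $H_n(x)<0$.

The second test minimizes an empirical risk over thresholds, as the procedure of Soloff, Xiang and Fithian (2024) does for a different loss. Let $\hat a$ be the smallest maximizer on $[0,\tau]$ of
$$U_n(t)=\int_{(0,t]}(\tau-x)\,dF_n(x)-\int_0^t[1-F_n(x)]\,dx,$$
and put $\hat\delta_n(x)=1\{x\ge\hat a\}$. The maximum is attained at zero or at an observation.

### 3.3. Uniform bounds on the regret

The next lemma, proved in the Appendix, limits the flatness of $H_G$ at its zero.

**Lemma 3.1.** *Let $G\in\mathcal G_r$, and write $-f_G'(a_G+z)=\sum_{i<r}g_iz^i$. For $0\le x\le\tau$ and $y=|x-a_G|$,*
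$$\text{(a)}\quad|H_G(x)|\ge C^{-r}\sum_{i<r}|g_i|\,y^{i+1},\qquad\qquad\text{(b)}\quad|H_G(x)|\ge C^{-r}\omega(y).$$

**Theorem 3.1.** *Assume (2.3).*

*(a) The regret of $\delta_n^*$ is at most $Cr\ell/\sqrt n$ on $\mathcal G_r$, and at most $C^r/(nB)$ on $\mathcal G_r(B)$.*

*(b) The regret of $\hat\delta_n$ is at most $C/\sqrt n$ at every prior with finite mean. If $r^2\ell\ge1$, it is at most $C\sqrt{\ell/n}$ on $\mathcal G_r$.*

**Proof.** We drop the subscript $G$. For every prior, $\int_0^\tau|H|\le2$ and
$$f(x)\le(2/\tau)(1+|H(x)|),\qquad0<x\le\tau.\tag{3.2}$$
Inequality (3.2) follows from (2.1) for $x\le\tau/2$, and from $f(x)\le1/x$ otherwise.

Put $\sigma=r/\sqrt n$. By (2.6), there is $A\ge1$, depending only on $\eta$, such that $A^k\ge rC^r$ for the constant of Lemma 3.1(b). With $\lambda=A\ell$, that lemma gives, for $G\in\mathcal G_r$ and $x\in[0,\tau]$,
$$|H(x)|\ge\sigma|x-a|/\lambda\qquad\text{if }|x-a|\ge\lambda.\tag{3.3}$$

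(a) For $x<\tau$, $H_n(x)$ is an average of independent variables with mean $H(x)$, by [G3]. They are bounded by $Cr^2$. By monotonicity of $f$ and (3.2), their variance is at most $Cr^2(1+|H(x)|)$. Bernstein's inequality gives
$$P\{\delta_n^*(x)\ne\delta_G(x)\}\le\exp\Big\{-\frac{cH(x)^2}{\sigma^2(1+|H(x)|)}\Big\}.$$
Let $\bar\sigma=\max(\sigma,\sigma^2)$ and $z=|H(x)|/\bar\sigma$. The right side is at most $\exp\{-c\min(z,z^2)\}$. Hence
$$\mathrm{Reg}(G,\delta_n^*)\le C\bar\sigma\int_0^\tau\exp\{-c|H(x)|/\bar\sigma\}\,dx.\tag{3.4}$$

If $\sigma\le1$, then (3.3) and (3.4) give the bound $C\sigma\ell$. If $\sigma>1$, then $\ell\ge r^{-1/k}\ge c$, and the same bound holds because the regret is at most $2$. On $\mathcal G_r(B)$, Lemma 3.1(a) gives $|H(x)|\ge C^{-r}B|x-a|$. The right side of (3.4) is then at most $C^r/(nB)$, because $\bar\sigma^2\le r^4/n$.

(b) The regret of a fixed threshold $t\in[0,\tau]$ is the convex function $D(t)=\int_t^aH$, with values in $[0,2]$. Let $W(t)=U_n(t)-U_n(a)+D(t)$. Then $D(\hat a)\le W(\hat a)$. With $Z=F_n-F$ and $Z_a=Z-Z(a)$, integration by parts gives
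$$W(t)=(\tau-t)Z_a(t)+2\int_a^tZ_a(x)\,dx+(t-a)Z(a).$$

Let $I\subset[0,\tau]$ be an interval containing $a$. Condition on the number of observations in $I$ and apply the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), in the form $E\sup|F_n-F|^2\le C/n$, to these observations. Adding the variance of the count gives $E\sup_IZ_a^2\le CP(X\in I)/n$. Therefore
$$E\sup_IW^2\le C\{P(X\in I)+|I|\}/n.\tag{3.5}$$
Taking $I=[0,\tau]$ proves the first assertion.

Now let $G\in\mathcal G_r$ and $r^2\ell\ge1$. Put $u_0=\sqrt{\ell/n}$, so that $u_0\le\sigma\lambda$, and let $I_u=\{t:D(t)\le u\}$. Integrating (3.3) gives $|I_u|\le C\ell\sqrt{u/u_0}$ for $u\ge u_0$. By (3.2), $P(X\in I_u)\le C(|I_u|+u)$. Thus, for $u\ge u_0$, (3.5) yields
$$P\{u<D(\hat a)\le2u\}\le P\Big\{\sup_{I_{2u}}|W|>u\Big\}\le C\Big[\Big(\frac{u_0}{u}\Big)^{3/2}+\frac1{nu}\Big].$$
Multiply by $2u$ and sum over $u=2^iu_0\le2$, $i\ge0$. Since $u_0\ge n^{-3/4}$, we obtain $ED(\hat a)\le Cu_0+Cn^{-1}\log(2n)\le Cu_0$. $\square$

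## 4. A Matching Lower Bound of Minimax Regret

We use Le Cam's two-point method. Write $\mathcal H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 4.1.** *Suppose $Q,Q'\in\mathcal C$ satisfy $\mathcal H^2(f_Q,f_{Q'})\le1/n$. If $H_Q\ge v$ and $H_{Q'}\le-v$ on an interval $J$, where $v>0$, then $\mathcal R_n(\mathcal C)\ge v|J|/16$.*

**Proof.** For $x\in J$,
$$E_Q\delta_n(x)+E_{Q'}[1-\delta_n(x)]\ge\int\min(f_Q^{\otimes n},f_{Q'}^{\otimes n})\ge\tfrac12\Big(1-\frac1{2n}\Big)^{2n}\ge\tfrac18 .$$
Integrate over $J$ and use (3.1). $\square$

The case $r=2$, $\tau=2/3$ shows the idea. The prior density $3\theta^2$ has $H(x)=-x^2(1-x)$, and the prior density $6\theta(1-\theta)$ has $H(0)=1$. Mixing a proportion of order $n^{-1/2}$ of the second into the first moves the threshold by order $n^{-1/4}$. The regret at stake is of order $n^{-3/4}$.

In general we mix three priors, which are constructed in the Appendix. The first is as flat at zero as Lemma 3.1 permits. The second supplies a controlled slope. The third has a peak of width about $N^{-2}$ at zero.

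**Lemma 4.2.** *Let $1\le N\le r$. There are priors $G_0,G_1,G_2$ on $(0,1]$ satisfying [G3] such that:*

*(a) $0\le-H_{G_0}(x)\le Cx/(\ell\sqrt n)$ for $0\le x\le c\ell$;*

*(b) $cx\le-H_{G_1}(x)\le Cx$ and $-f_{G_1}'(x)\ge c$ for $0\le x\le c$;*

*(c) $cN^2\le H_{G_2}(x)\le CN^2$ for $0\le x\le cN^{-2}$, and $\int_0^1f_{G_2}^2/f_{G_0}\le CN^2$.*

**Lemma 4.3.** *Suppose that $0<h\le\ell$, $\ 1\le N\le r$, $\ N^2h\le1$, and $S:=N/(h\sqrt n)\le2/\eta$. Then*
$$\mathcal R_n(\mathcal G_r(c_0S))\ge cNh/\sqrt n,$$
*where $c_0>0$ depends only on $\eta$.*

**Proof.** Let $s=\eta S/4\le1/2$, and put
$$Q=(1-s)G_0+sG_1,\qquad Q_t=(1-t)Q+tG_2\quad(0<t\le1/2).$$
Both $f_G$ and $H_G$ are linear in $G$. Also $h\le\min(\ell,N^{-2})$ and $1/(\ell\sqrt n)\le S$. Lemma 4.2 therefore gives constants $c_1\le C_1$ and $c_2<\eta$ such that, on $[0,c_2h]$,
$$c_1tN^2-C_1Sx\le H_{Q_t}(x)\le C_1tN^2-c_1Sx,\qquad -f_{Q_t}'(x)\ge c_1S.\tag{4.1}$$

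Take $t_1=\gamma/(N\sqrt n)$, so that $t_1N^2=\gamma Sh$, where $0<\gamma<\min(1/2,c_1c_2/C_1)$. For $0<t\le t_1$, (4.1) gives $H_{Q_t}(0)>0>H_{Q_t}(c_2h)$. Hence $0<a_{Q_t}<c_2h<\tau$, and $Q_t\in\mathcal G_r(c_0S)$ with $c_0=c_1$.

Let $x_1=c_1\gamma h/(4C_1)$ and $J=[x_1,2x_1]\subset[0,c_2h]$. Define $t_0\in(0,t_1)$ by $C_1t_0N^2=c_1Sx_1/2$. On $J$,
$$H_{Q_{t_1}}\ge c_1\gamma Sh/2,\qquad H_{Q_{t_0}}\le-c_1Sx_1/2.$$
Since $f_{Q_{t_0}}+f_{Q_{t_1}}\ge f_Q\ge f_{G_0}/2$,
$$\mathcal H^2(f_{Q_{t_0}},f_{Q_{t_1}})\le t_1^2\int_0^1\frac{(f_{G_2}-f_Q)^2}{f_Q}\le2t_1^2\int_0^1\frac{f_{G_2}^2}{f_{G_0}}\le\frac{C\gamma^2}n.$$
Fix $\gamma$, depending only on $\eta$, so that this is at most $1/n$. Lemma 4.1 gives the lower bound $cSh^2=cNh/\sqrt n$. $\square$

We can now prove our main result.

**Theorem 4.1.** *For all $n\ge1$ and all $r$ and $\tau$ satisfying (2.3), with $\ell$ given by (2.4),*
$$\mathcal R_n(\mathcal G_r)\asymp n^{-1/2}\min\{r\ell,\sqrt\ell\}.$$
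*The constants depend only on $\eta$.*

**Proof.** The upper bound is Theorem 3.1. For the lower bound, apply Lemma 4.3 with $h=\ell$ and $N=\min(r,\ell^{-1/2})$. Here $S=N\omega(\ell)/\ell\le N\ell^{k-1}$. This is at most $1$ if $k\ge2$, and at most $r<2/\eta$ if $k=1$. $\square$

**Corollary 4.1.** *Fix $\tau\in(0,1)$, and consider degrees $r$ with $\xi_{r,1}<\tau$.*

*(a) For fixed $r$, $\mathcal R_n(\mathcal G_r)$ has exact order $n^{-(k+1)/(2k)}$, and $\delta_n^*$ attains it. Some test has regret $O(n^{-1})$ uniformly on $\mathcal G_r$ if and only if $\tau<\xi_{r,2}$.*

*(b) For $r=r_n$, $\sqrt n\,\mathcal R_n(\mathcal G_r)\to0$ if and only if $r_n=o(\log n)$. If $\liminf r_n/\log n>0$, the order is $n^{-1/2}$, the same as over all priors with finite mean.*

**Proof.** Part (a) follows from (2.5) and Theorems 3.1 and 4.1. For (b), the minimum in Theorem 4.1 lies between $\ell$ and $\sqrt\ell$. By (2.5) and (2.6), $\log(1/\ell)\asymp(\log n)/r$. Theorem 3.1(b) gives the upper bound over all priors. $\square$

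The next theorem gives the exact effect of a common bound on the slope.

**Theorem 4.2.** *Fix $r$ and $\tau\in(\xi_1,1)$. There is $B_1>0$ such that, for all $n\ge1$ and $0<B\le B_1$,*
$$\mathcal R_n(\mathcal G_r(B))\asymp\min\{(nB)^{-1},\,n^{-(k+1)/(2k)}\},$$
*with constants depending only on $r$ and $\tau$.*

**Proof.** Theorem 3.1(a) gives the upper bound. Let $B_1=c_0$, and apply Lemma 4.3 with $N=1$ and $h=\min\{\ell,c_0/(B\sqrt n)\}$. Then $S\le1$ and $c_0S\ge B$, so the lower bound follows from (2.5). $\square$

The priors in Lemma 4.3 may have thresholds close to zero. Excluding such priors removes the even values of the index and shifts the transition points, but the slow rates remain.

**Theorem 4.3.** *Fix $r$ and $0<a_0<\tau<1$ with $\tau_0:=(\tau-a_0)/(1-a_0)>\xi_1$. Let $j$ be the largest odd index with $\xi_j\le\tau_0$. As $n\to\infty$, the minimax regret over $\{G\in\mathcal G_r:a_G>a_0\}$ has exact order $n^{-(j+1)/(2j)}$.*

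The proof is in the Appendix.

## 5. Concluding Remarks

Neither theorem of Liang (2002) is contradicted. If his constant $B_0$ is held fixed over the class, together with $r$ and $m$, Theorem 3.1(a) confirms the rate $n^{-1}$ uniformly. Theorem 4.2 shows how far this can be pushed. When $k\ge2$, no test avoids the factor $1/B_0$ as $B_0$ decreases, until the regret reaches $n^{-(k+1)/(2k)}$.

The index $k$ has a simple limit. Moak, Saff and Varga (1979) showed that the smallest zero of $P_d^{(u_d,v_d)}$ tends to $2\rho^2-1$ if $u_d/(2d+u_d+v_d+1)\to0$ and $v_d/(2d+u_d+v_d+1)\to\rho\in(0,1)$. Hence $\xi_{r,j}\to\rho^2$ when $j/r\to\rho$, and
$$k/r\to\sqrt{\theta_0/(\theta_0+m)}\qquad(r\to\infty).$$
So the polynomial form of the density beyond $\theta_0$ affects the exponent, although the Bayes decision there is known in advance.

We have not determined the leading constants, or the behavior when $m/\theta_0$ tends to zero or infinity with $n$.

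## 6. Appendix

Let $p=\sum p_it^i$ have degree less than $r$. We use the inequalities
$$\|p\|\le r^2\int_0^1|p|,\qquad\sum_i|p_i|\le24^r\int_0^1|p|,\qquad\|p'\|\le2(\deg p)^2\|p\|.\tag{A.1}$$
The first two follow from the expansion $p=\sum_{i<r}(2i+1)\big(\int_0^1 pL_i\big)L_i$. Indeed, $\|L_i\|=1$, and the absolute values of the coefficients of $L_i$ sum to $P_i(3)\le6^i$. The third is Markov's inequality for polynomials. Applying the second to $p(1-\eta t/2)$ gives
$$\|p\|\le C^r\int_{1-\eta/2}^1|p|.\tag{A.2}$$

### Proof of Lemma 2.1

Consider the weight $t^{j-1}$ on $[0,1]$. Use the Gauss rule if $\epsilon=0$, and the Gauss–Radau rule with fixed node $1$ if $\epsilon=1$ (Gautschi, 2004, Section 1.4). In both cases,
$$\int_0^1t^{j-1}s(t)\,dt=\sum_iw_is(t_i)\qquad\text{if }\deg s\le r-j+1.\tag{A.3}$$
The nodes are the zeros of $\Pi_j$, together with $1$ if $\epsilon=1$. They lie in $[\xi_j,1]$. The weights are positive and sum to $1/j\le1$.

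(a) For a density $q=t^{j-1}s$ of the stated kind, (A.3) gives
$$\int_0^1(t-\xi_j)q=\sum_i w_i(t_i-\xi_j)s(t_i)\ge0.$$
For $q=q_j$, every term vanishes.

(b) The density proportional to $t^{j-1}(1-t)^{r-j}$ has mean $j/(r+1)$. This proves the first inequality, and the second when $j=r$.

For $j<r$, let $\xi=\xi_{j+1}$ and let $v\le\xi$ be the variance of $\mu_{j+1}$. Since $\|q_{j+1}\|\le r^2$, we have $v\ge1/(12r^4)$. Moreover,
$$\int\frac{d\mu_{j+1}}t=\frac1\xi+\int\frac{(t-\xi)^2}{t\xi^2}\,d\mu_{j+1}\ge\frac{\xi+v}{\xi^2}.$$
Part (a), applied to the density proportional to $q_{j+1}(t)/t$, gives $\xi_j\le\xi^2/(\xi+v)\le\xi-v/2$.

The probability density $\mu_1(x,1]/\xi_1$ has degree $r$ and equals $1/\xi_1$ at zero. So (A.1) gives $\xi_1\ge(r+1)^{-2}$. For odd $r=2d+1$, $\xi_1=\sin^2(\phi/2)$, where $\cos\phi$ is the largest zero of the Legendre polynomial $P_{d+1}$. Bruns' inequality $\phi\le2\pi/(2d+3)$ (Szegő, 1975, Theorem 6.21.2) gives $\xi_1\le\pi^2/(r+2)^2$. For even $r$, use $\xi_{r,1}\le\xi_{r-1,1}$.

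(c) The case $j=r+1$ is immediate. For $j\le r$, the first inequality follows from the coefficient bound in (A.1). For the second, write $q=q_j$ and $\xi=\xi_j$. Integration by parts gives
$$\int_0^1(t-\xi)\,tq'(t)\,dt=(1-\xi)q(1)-\xi.$$
The integrand is divisible by $t^{j-1}$, has degree at most $r$, and vanishes at every zero of $\Pi_j$. We evaluate the integral by (A.3).

If $\epsilon=0$, the integral is zero, so $q(1)\ge\xi$. If $\epsilon=1$, then $q(1)=0$ and the integral is $w(1-\xi)q'(1)$, where $w\le1$ is the weight at $1$. In that case $|q'(1)|\ge\xi$. In both cases, (A.1) rescaled to $[x,1]$ gives
$$\xi\le\max\{q(1),|q'(1)|\}\le2r^4(1-x)^{-2}\int_x^1q.$$

(d) If $j=r$, then $T=p$ and the claim is immediate. Otherwise let $\xi=\xi_{j+1}$, write $p=T+t^js$, and use (A.3) with index $j+1$. At each node, $p(t_i)\ge0$ implies $s(t_i)\ge-\xi^{-j}\|T\|$. Hence
$$\int_0^1(\xi-t)p=\int_0^1(\xi-t)T-\sum_iw_i(t_i-\xi)s(t_i)\le(1+\xi^{-j})\|T\|.\qquad\square$$

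### Proof of Lemma 3.1

Let $a=a_G$ and $q=-f_G'$. Then $q\ge0$ on $[0,1]$, and $G$ has density $\theta q(\theta)$ on $(0,1)$. The equation $H_G(a)=0$ gives
$$\int_a^1(\tau-\theta)q(\theta)\,d\theta=\int_{[1,\infty)}(1-\tau/\theta)\,dG\ge(1-\tau)G[1,\infty)\ge0.\tag{A.4}$$
Therefore $1=\int_0^1\theta q+G[1,\infty)\le(1-\tau)^{-1}\int_0^1q$, and
$$\int_0^1q\ge\eta,\qquad\int_0^1\theta q\le1.\tag{A.5}$$

(a) By (A.4) and (A.2),
$$(\tau-a)\|q\|\ge\int_a^\tau(\tau-\theta)q\ge\int_\tau^1(\theta-\tau)q\ge\frac\eta2\int_{1-\eta/2}^1q\ge C^{-r}\|q\|.$$
Thus $\tau-a\ge C^{-r}$. Now $|H_G(x)|=|\int_a^x(\tau-\theta)q|$. We keep only the half of the interval nearest to $a$. With $z=(x-a)/2$, this gives
$$|H_G(x)|\ge\frac{\tau-a}2\,|z|\int_0^1q(a+zu)\,du.$$
The coefficient bound in (A.1) proves (a).

(b) Let $p(t)=q(a+(1-a)t)$. By (A.2) and (A.5), $\int_0^1p\ge C^{-r}$. Since $a+(1-a)t\ge t$, (A.4) gives $\int_0^1(\tau-t)p\ge0$. For $k\le j\le r$, Lemma 2.1(d) now yields
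$$(\xi_{j+1}-\tau)\int_0^1p\le\int_0^1(\xi_{j+1}-t)p\le2\eta^{-j}\sum_{i<j}|g_i|.$$
By (a), $|H_G(x)|\ge C^{-r}(\xi_{j+1}-\tau)y^j$.

If $k<r$, Lemma 2.1(b) gives $\xi_{k+1}-\tau\ge\alpha/(24r^4)$ and $\xi_{k+2}-\tau\ge1/(24r^4)$. Averaging the bounds for $j=k$ and $j=k+1$ proves (b). If $k=r$, take $j=r$ and use $1-\tau\ge\eta$ and $y^r\ge\omega(y)$. $\square$

### Proof of Lemma 4.2

Let $\mu$ be a probability measure on $(0,1]$ with mean $\tau$. Then $dG=\theta\,d\mu/\tau$ is a prior, and
$$f_G(x)=\frac{\mu(x,1]}\tau,\qquad-H_G(x)=\frac1\tau\int_{(0,x]}(\tau-\theta)\,d\mu.\tag{A.6}$$

(a) Define $G_0$ in this way from $\mu=\alpha\mu_k+(1-\alpha)\mu_{k+1}$. By Lemma 2.1(c), $0\le-H_{G_0}(x)\le24^r\omega(x)$ on $[0,\tau]$. Let $A=24^{2/\eta}$, so that $A^k\ge24^r$. For $x\le\ell/A$,
$$24^r\omega(x)\le\omega(Ax)\le(Ax/\ell)\,\omega(\ell).$$
This proves (a). For use in (c), Lemma 2.1(c) and the inequality $\tau\le x+\mu(x,1]$ give
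$$f_{G_0}(x)\ge\frac{(1-x)^2}{2r^4}\ \text{ on }[0,1),\qquad f_{G_0}(x)\ge\frac12\ \text{ on }[0,\tau/2].\tag{A.7}$$

(b) Let $M_0=\lceil9/\sqrt\eta\,\rceil$. By Lemma 2.1(b),
$$\tau/\xi_{M,1}\ge8\qquad\text{for }M\ge M_0.\tag{A.8}$$
Put $M_1=\min(r,M_0)$, so that $\xi_{M_1,1}<\tau$. Define $G_1$ from $\mu=\beta\mu_{M_1,1}+(1-\beta)\mu_{r+1}$, where $\beta=(1-\tau)/(1-\xi_{M_1,1})\in[\eta,1]$. This measure has mean $\tau$. There are at most $M_0$ possible polynomials $q_{M_1,1}$, and each is positive at zero. So (b) follows from (A.6).

(c) Let $\nu_M(x)=\mu_{M,1}(x,1]/\xi_{M,1}$. On $[0,1]$, this is a nonincreasing probability density and a polynomial of degree $M$. It satisfies
$$\nu_M(1)=0,\qquad\nu_M(0)=1/\xi_{M,1}\asymp M^2,\qquad\|\nu_M'\|\le2M^2\nu_M(0).$$
Any nonincreasing polynomial density $f$ on $[0,1]$ with $f(1)=0$ is the marginal density of the prior with density $-\theta f'(\theta)$. It therefore suffices to specify $f_{G_2}$.

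If $r<2M_0$, take $f_{G_2}=\nu_r$. Then $H_{G_2}(0)=\tau/\xi_1-1\in[\eta,C]$, $\ |H_{G_2}'|\le C$, and $f_{G_2}(x)\le C(1-x)$. Since $N$ and $r$ are bounded, these facts and (A.7) prove (c).

If $r\ge2M_0$, let $r'=\lfloor r/2\rfloor$ and $M=\max(M_0,\lfloor N/2\rfloor)$. Then $M\le r'$ and $M\asymp N$. Put
$$\chi(x)=P\{\mathrm{Bin}(r',x)\le r'\tau/4\}.$$
This is a polynomial of degree at most $r'$, nonincreasing on $[0,1]$. Markov's inequality for probabilities gives $\chi(x)\ge1-4x/\tau$. Hoeffding's inequality gives $\chi(x)\le\exp(-r'\tau^2/8)$ for $x\ge\tau/2$.

Let $f_{G_2}=\nu_M\chi/\zeta$, where $\zeta=\int_0^1\nu_M\chi\le1$. Its degree is at most $r$. On $[0,\tau/(8M^2)]$ we have $\nu_M\chi\ge3\nu_M(0)/8$, and hence $\zeta\ge c$. On the same interval, (2.1) and (A.8) give
$$\tau\nu_M(0)/8\le\tau\nu_M(0)/4-1\le H_{G_2}(x)\le f_{G_2}(0)\le CN^2.$$
On $[\tau/2,1]$ we have $f_{G_2}(x)\le Cr^4\exp(-r'\tau^2/8)(1-x)$. Splitting the integral at $\tau/2$ and using (A.7), we obtain
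$$\int_0^1f_{G_2}^2/f_{G_0}\le2f_{G_2}(0)+Cr^{12}\exp(-r'\tau^2/4)\le CN^2.\qquad\square$$

### Proof of Theorem 4.3

In this proof, constants may depend on $r$, $\tau$ and $a_0$.

*Upper bound.* We claim that $\sum_{i<j}|g_i|$ is bounded away from zero on the class. Suppose not. By (A.5), the polynomials $q=-f_G'$ lie in a compact set that excludes zero. Some limit $(a,q)$ of pairs $(a_G,-f_G')$ then has the following properties:

- $a\in[a_0,\tau]$, and $q\not\equiv0$ is nonnegative on $[0,1]$;
- $\int_a^1(\tau-\theta)q\ge0$;
- $q$ has a zero of order at least $j$ at $a$.

An interior zero of a nonnegative polynomial has even order. So the order is at least $j+1$, and $j+2\le r$. The density proportional to $q(a+(1-a)t)$ is divisible by $t^{j+1}$ and has mean at most $(\tau-a)/(1-a)\le\tau_0$. Lemma 2.1(a) gives $\xi_{j+2}\le\tau_0$, contrary to the choice of $j$.

Lemma 3.1(a) now gives $|H_G(x)|\ge c|x-a_G|^j$, and (3.4) gives the upper bound.

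*Lower bound.* Let $u(\theta)=(\theta-a_0)/(1-a_0)$. Since $j$ is odd, (2.2) shows that $q_j(u(\theta))$ and $q_1(u(\theta))$ are nonnegative on all of $[0,1]$. With $\beta=(1-\tau_0)/(1-\xi_j)\in(0,1]$, define priors on $(0,1]$ by
$$dG_3\propto\theta\Big[\frac{\beta\,q_j(u(\theta))}{1-a_0}\,d\theta+(1-\beta)\,d\mu_{r+1}\Big],\qquad dG_4\propto\theta\,q_1(u(\theta))\,d\theta.$$
We have $\tau-\theta=(1-a_0)(\tau_0-u(\theta))$. Hence $H_{G_3}(a_0)=0$ and $A:=H_{G_4}(a_0)>0$. The zero of $q_j$ at the origin has order exactly $j-1$, so $H_{G_3}(a_0+y)\sim-\kappa y^j$ as $y\downarrow0$, for some $\kappa>0$.

Lemma 2.1(c) and monotonicity give $f_{G_3}(x)\ge c(1-x)^2$, while $f_{G_4}(x)\le C(1-x)$. Thus $\int_0^1 f_{G_4}^2/f_{G_3}<\infty$. For $i\in\{1,4\}$ and small $\gamma>0$, put
$$Q^{(i)}=(1-i\gamma n^{-1/2})G_3+i\gamma n^{-1/2}G_4.$$
As in Lemma 4.3, a sufficiently small fixed $\gamma$ makes the squared Hellinger distance between the two marginal densities at most $1/n$.

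Let $y_n=\{\gamma A/(\kappa\sqrt n)\}^{1/j}$. Uniformly for $0\le v\le5$,
$$H_{Q^{(i)}}(a_0+vy_n)=\gamma An^{-1/2}\{i-v^j+o(1)\}.$$
For large $n$, both thresholds lie in $(a_0,a_0+5y_n)$, where $q_j(u(\theta))>0$. So both priors belong to the class. Apply Lemma 4.1 on the interval where $2\le v^j\le3$. It gives the lower bound $cy_nn^{-1/2}$, which is of order $n^{-(j+1)/(2j)}$. $\square$
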